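# Stable branches for vector equilibrium problems: a threshold at dimension three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The solution map of a nonmonotone equilibrium problem need not be lower continuous. We ask how many continuous functions of the parameter are needed so that, for every parameter, one of them lies within a prescribed distance of an exact solution.

Consider vector variational inequalities on $[-1,1]^n$, with any number of criteria, whose operators are polynomial with leading part $(x_1^D,\dots,x_n^D)$. We prove that the required number is bounded, uniformly in the degree, the compact coefficient set and the accuracy, if and only if $n\le2$. For $n\ge3$ there is no bound even in the scalar case, where every solution set is finite. Upper or lower continuous maps with a bounded number of values fail as well.

For $n\le 2$, three functions suffice for general vector equilibrium problems under standard continuity, compactness and convexity assumptions, provided the solutions that are not lower stable form totally disconnected sets. The number three is optimal in the plane. Finally, for continuous variational inequalities with $d$ parameters, finite solution sets and unrestricted $n$, the worst-case number has order $d$.

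**Key words:** Vector equilibrium problem, Upper stability, Lower stability, Continuous selection, Cohomological dimension

## 1. INTRODUCTION

Vector equilibrium problems grew out of the vector variational inequality of Giannessi [1]. Their data are rarely known exactly, so one wants solutions that follow the data continuously.

Upper continuity of the solution map holds under mild hypotheses, but lower continuity is harder to obtain. Gong [2] derived it from monotonicity. Dai and Linh [3] replaced monotonicity by a strict quasiconcavity condition. For variational inequalities, however, that condition allows at most one solution (Remark 4.5). Some restriction is unavoidable, since already the equation $x^3-x=\lambda$ has no root depending continuously on $\lambda\in[-1,1]$. Still, there are two continuous functions of which one is always a root. This suggests measuring the stability that remains without monotonicity by the number of continuous branches needed to stay near a solution.

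If there are $d$ parameters and the solution sets are finite, degree theory and a classical covering argument give the bound $d+1$ (Proposition 2.5). The question is whether the number of decision variables gives a bound as well. For polynomial equations, such counts go back to Smale [4], who used the genus of Schwarz [5]. Vassiliev [6,7] studied real polynomials in one variable and raised the question for real systems [8, Section 2]. Nearness to an exact solution is called strong approximation in [9], as opposed to smallness of a residual.

We show that the answer changes between two and three decision variables. Our main result, Theorem 3.1, says that in three variables there is no bound, even for polynomial variational inequalities with finitely many solutions. Its proof uses the infinite-dimensional compacta of finite cohomological dimension discovered by Dranishnikov [10], in the sharp form of Dydak and Walsh [11]. Theorem 3.4 shows that the bound $d+1$ has the right order when the number of variables may grow. Theorem 4.1 shows that in the plane three branches suffice, under a hypothesis that covers both finite solution sets and lower continuous solution maps.

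Section 2 fixes the setting. Section 3 contains the negative results, and Section 4 treats the plane.

## 2. PRELIMINARIES

Let $Y$ be a Hausdorff topological vector space, $C\subset Y$ a pointed closed convex solid cone, and $\Lambda$ a compact metric space. Given $K:\Lambda\rightrightarrows\mathbb R^n$ and $f:\mathbb R^n\times\mathbb R^n\times\Lambda\to Y$, the parametric Stampacchia problem is

(PSEP) find $x\in K(\lambda)$ such that $f(x,y,\lambda)\notin-\operatorname{int}C$ for all $y\in K(\lambda)$.

Its solution set is $\Psi(\lambda)$. Upper continuity (u.c.) and lower continuity (l.c.) are meant in the sense of Berge. We use the following assumptions.

- **(A1)** $K$ is continuous, with nonempty compact convex values.
- **(A2)** $f$ is $C$-upper semicontinuous. We use only the consequence that $f^{-1}(-\operatorname{int}C)$ is open.
- **(A3)** No $x\in K(\lambda)$ lies in the convex hull of $\{y\in K(\lambda):f(x,y,\lambda)\in-\operatorname{int}C\}$.

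Assumption (A3) holds if $f(x,x,\lambda)=0$ and $f(x,\cdot,\lambda)$ is $C$-convex.

**Definition 2.1.** (a) A solution $x\in\Psi(\lambda)$ is *lower stable* if $\operatorname{dist}(x,\Psi(\lambda'))\to0$ as $\lambda'\to\lambda$.

(b) Continuous selections $s_1,\dots,s_L$ of $K$ *track $\Psi$ within $\varepsilon$* if
$$\min_j\operatorname{dist}(s_j(\lambda),\Psi(\lambda))\le\varepsilon\qquad\text{for all }\lambda\in\Lambda .$$
The *branch number* of the family is the least $L$ for which such maps exist for every $\varepsilon>0$.

Under (A1), the metric projection $P_\lambda$ onto $K(\lambda)$ is jointly continuous and does not increase distances to $\Psi(\lambda)$. So in (b) it suffices to find continuous maps into $\mathbb R^n$.

**Example 2.2.** Let $\mathcal P_{n,D}$ be the space of polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree less than $D$, and put
$$T_p(x)=(x_1^D,\dots,x_n^D)+p(x),\qquad p\in\mathcal P_{n,D}.$$
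For $\lambda=(p_1,\dots,p_m)\in\mathcal P_{n,D}^m$, take $K(\lambda)=[-1,1]^n$, $C=\mathbb R^m_+$ and
$$f(x,y,\lambda)=\big(\langle T_{p_i}(x),y-x\rangle\big)_{i=1}^m .$$
We call this problem (PVI). It satisfies (A1)–(A3).

For $m=1$ its solution sets are finite. Indeed, on the relative interior of a face of the cube, a solution satisfies $x_i^D=-p(x)_i$ for each free coordinate $i$. The quotient algebra of these equations is spanned by the monomials with all exponents below $D$. For general $m$ we have $\Psi(p_1)\subset\Psi(p_1,\dots,p_m)$.

**Lemma 2.3.** *Under (A1)–(A3) there is a continuous $F:\Lambda\times\mathbb R^n\to\mathbb R^n$ such that $F(\lambda,x)-x$ is bounded and $F^{-1}(0)=\operatorname{gph}\Psi$.*

*Proof.* Let $x_0\in K(\lambda_0)\setminus\Psi(\lambda_0)$, and choose $y_0\in K(\lambda_0)$ with $f(x_0,y_0,\lambda_0)\in-\operatorname{int}C$. Then $f(x,P_\lambda y_0,\lambda)\in-\operatorname{int}C$ near $(\lambda_0,x_0)$. Hence $\operatorname{gph}\Psi$ is closed. A partition of unity and (A3) give a continuous $y(\lambda,x)\in K(\lambda)\setminus\{x\}$ on $\operatorname{gph}K\setminus\operatorname{gph}\Psi$.

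Put $\kappa=\min\{1,\operatorname{dist}(\cdot,\operatorname{gph}\Psi)\}$ and $g=x+\kappa\,(y-x)$, with $g=x$ on $\operatorname{gph}\Psi$. Then $F(\lambda,x)=x-g(\lambda,P_\lambda x)$ has the required properties. ∎

The *order* of a family of sets is the largest number of its members that have a common point. The next lemma is standard.

**Lemma 2.4.** *Let $\{U_\nu\}$ be a finite open cover, of order at most $M$, of a compact metric space $Z$. Let $c_\nu$ be points of a compact convex set $B\subset\mathbb R^n$. Then there are continuous $s_1,\dots,s_M:Z\to B$ such that each $z$ satisfies $z\in U_\nu$ and $s_j(z)=c_\nu$ for some $j,\nu$.*

*Proof.* Take a subordinate partition of unity $\{\psi_\nu\}$. The open sets
$$V_I=\Big\{\min_{\nu\in I}\psi_\nu>\max_{\nu\notin I}\psi_\nu\Big\},\qquad 1\le|I|\le M,$$
cover $Z$, where an empty maximum is $0$. Those with the same $|I|$ are disjoint. Shrink them to a closed cover. On the shrunken $V_I$ put $s_{|I|}=c_\nu$ for one $\nu\in I$, and extend by Tietze's theorem. ∎

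**Proposition 2.5.** *For the problem (PSEP), assume (A1)–(A3), that every $\Psi(\lambda)$ is finite, and that $\dim\Lambda\le d$. Then the branch number is at most $d+1$.*

*Proof.* The map $F(\lambda,\cdot)$ has degree one on a large ball. So one of its zeros has nonzero local degree, and that solution is lower stable. Thus $\Lambda$ has an open cover on each member of which some constant is within $\varepsilon$ of $\Psi$. Refine it to a finite cover of order at most $d+1$ and apply Lemma 2.4. ∎

A map $u$ from $Z$ to a cube $Q$ is *essential* if no continuous map $Z\to\partial Q$ agrees with $u$ on $u^{-1}(\partial Q)$. It is classical that an essential map coincides somewhere with every continuous $s:Z\to Q$. Otherwise, identify $Q$ with a round ball and send $z$ to the point where the ray from $s(z)$ through $u(z)$ leaves the ball.

**Lemma 2.6.** *Let $B=[-1,1]^3$ and $M\ge1$. There are a compact metric space $Z$ and continuous maps $u_1,\dots,u_M:Z\to B$ such that*

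*(i) every continuous map from a closed subset of $Z$ to $\mathbb{CP}^\infty$ extends to $Z$;*

*(ii) for any continuous $s_1,\dots,s_M:Z\to B$, some $z$ satisfies $s_j(z)=u_j(z)$ for all $j$.*

*Proof.* Dydak and Walsh [11] constructed an infinite-dimensional compact metric space $Z$ of integral cohomological dimension two. Since $\mathbb{CP}^\infty$ is an Eilenberg–MacLane space of type $(\mathbb Z,2)$, this gives (i). By Alexandroff's characterization of dimension [12, Chapter VI], $Z$ has an essential map onto the cube $B^M$. Its components satisfy (ii). ∎

## 3. FAILURE OF UPPER AND LOWER STABILITY IN DIMENSION THREE AND HIGHER

**Theorem 3.1.** *For the problem (PVI), let $n\ge3$, $m\ge1$ and $L\ge1$. There are $\varepsilon>0$ and $D_0$ such that, for every $D\ge D_0$, some closed ball $\Lambda\subset\mathcal P_{n,D}^m$ has the following properties.*

*(a) For any continuous $s_1,\dots,s_L:\Lambda\to[-1,1]^n$, there is a nonempty open set of parameters $\lambda$ on which $\operatorname{dist}(s_j(\lambda),\Psi(\lambda))>\varepsilon$ for all $j$.*

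*(b) There is no u.c. map and no l.c. map $\Phi:\Lambda\rightrightarrows[-1,1]^n$ such that, for every $\lambda$, the set $\Phi(\lambda)$ has between $1$ and $L$ points, all within $\varepsilon$ of $\Psi(\lambda)$.*

The idea is to treat the points $u_j(z)$ of Lemma 2.6 as obstacles. Continuous branches must hit all the obstacles at once for some $z$. The next lemma shows that the solutions of suitable nearby problems avoid them.

**Lemma 3.2.** *Let $Z,u_1,\dots,u_M$ be as in Lemma 2.6, and consider (PVI) with $n=3$, $m=1$. There are $\rho>0$ and $D_0$ such that, for each $D\ge D_0$, some continuous $p:Z\to\mathcal P_{3,D}$ has the following property. For every $z\in Z$ there is a sequence $p^k\to p(z)$ in $\mathcal P_{3,D}$ with*
$$\operatorname{dist}(u_j(z),\Psi(p^k))\ge\rho\qquad\text{for all }j,k.$$

*Proof.* **Step 1: a field of complex lines.** For a complex matrix $S$ with two rows, write $SS^*=(h_{ij})$ and define the Hopf map
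$$\mu(S)=(2\operatorname{Re}h_{12},\,2\operatorname{Im}h_{12},\,h_{11}-h_{22})\in\mathbb R^3 .$$
If $S$ has rank at most one, then $|\mu(S)|=\operatorname{tr}SS^*$, so $\mu(S)=0$ only for $S=0$. We identify a complex line with the orthogonal projection onto it. Then $\mu$ maps $\mathbb{CP}^1$ homeomorphically onto the unit sphere.

Put
$$\Gamma=(Z\times\partial B)\cup\bigcup_j\operatorname{gph}u_j .$$
Define $\Pi_0:Z\times\partial B\to\mathbb{CP}^1$ by $\mu(\Pi_0(z,x))=x/|x|$. Each graph is homeomorphic to $Z$, so by Lemma 2.6(i) we can extend $\Pi_0$ over the graphs one at a time. By compactness, the extension maps $\Gamma$ into some $\mathbb{CP}^{\ell-1}$. If $A_0:\mathbb C^\ell\to\mathbb C^2$ is the coordinate projection, then
$$\mu(A_0\Pi_0(z,x))=x/|x|\qquad\text{on }Z\times\partial B. \tag{1}$$

Embed $Z$ in the Hilbert cube. By the Stone–Weierstrass theorem, $\Pi_0$ is uniformly approximated on $\Gamma$ by Hermitian matrices $R(w(z),x)$. Here $R$ has polynomial entries and $w(z)\in\mathbb R^d$ consists of the first $d\ge1$ coordinates of $z$.

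Let $O\subset\mathbb R^d\times\mathbb R^3$ be the open semialgebraic set where the largest eigenvalue of $R$ is simple. The corresponding eigenprojection $\Pi$ is smooth and semialgebraic on $O$. For a good enough approximation, the compact set
$$\Gamma'=\{(w(z),x):(z,x)\in\Gamma\}$$
lies in $O$, and $\Pi(w(z),x)$ is as close to $\Pi_0(z,x)$ as we wish.

**Step 2: a vector field whose zeros are rare.** Let $\mathcal A$ be the real vector space of complex $2\times\ell$ matrices whose entries are polynomials in $x$ of degree at most $d$. For $A\in\mathcal A$ put
$$G(w,x)=\mu\big(A(x)\Pi(w,x)\big),\qquad(w,x)\in O .$$
For fixed $(w,x)$, the equation $G=0$ says that $A(x)$ annihilates a given complex line. This imposes four real linear conditions on $A$. By interpolation, the conditions at $d+1$ distinct points $x$ are independent. We draw two consequences.

- The semialgebraic set of all $(A,w,x^0,\dots,x^d)$, with the $x^i$ distinct zeros of $G(w,\cdot)$, has dimension at most
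$$\dim\mathcal A+d+3(d+1)-4(d+1)=\dim\mathcal A-1 .$$
- The set of all $(A,w,x)$ with $G(w,x)=0$ has dimension at most $\dim\mathcal A+d-1$.

Hence, for all $A$ outside a nowhere dense set, each $G(w,\cdot)$ has at most $d$ zeros and $\dim G^{-1}(0)\le d-1$.

Fix such an $A$ near $A_0$. By (1), if the approximations are close enough, $\Gamma'$ has a compact semialgebraic neighborhood $N\subset O$ with
$$\langle G(w,x),x\rangle>\tfrac12|G(w,x)|\,|x|\qquad\text{for }(w,x)\in N,\ x\in\partial B. \tag{2}$$
Choose $\rho>0$ so that $N$ contains the $2\rho$-neighborhood of $\Gamma'$. Multiplying $G$ by a cutoff function equal to $1$ on $N$, we may assume that $G$ is smooth on $\mathbb R^{d+3}$.

The set $\Theta=N\cap G^{-1}(0)$ is compact and semialgebraic. Its projection to $\mathbb R^d$ has finite fibers and a nowhere dense image $\Theta'$.

**Step 3: passage to polynomials.** We use cell decomposition, triangulation, the semialgebraic Tietze theorem and the Łojasiewicz inequality [13].

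Triangulate $\Theta'$ so that, over each open simplex, $\Theta$ is a finite union of graphs of continuous semialgebraic maps. The cluster set of such a map at a boundary point of the simplex is connected and lies in a finite fiber of $\Theta$, so it is a single point. The map therefore extends continuously to the closed simplex, and then to $\mathbb R^d$. Thus $\Theta$ lies in the union of the graphs of continuous semialgebraic maps $a_1,\dots,a_J:\mathbb R^d\to\mathbb R^3$.

For $i=1,2,3$, the function $\prod_\nu(x_i-a_{\nu i}(w))$ vanishes on $\Theta$. By the Łojasiewicz inequality, suitable equal powers $g_i$ of these functions satisfy
$$|g_1|+|g_2|+|g_3|\le c\,|G|\qquad\text{on }N \tag{3}$$
for some $c>0$. Each $g_i$ is a monic polynomial in $x_i$, of a common degree $q$. Its roots are real and depend continuously on $w$.

Apply Newton's interpolation formula at these roots, successively in $x_1,x_2,x_3$. Divided differences of a smooth function are smooth in the nodes, including coincident nodes. We obtain
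$$G=r+g_1v_1+g_2v_2+g_3v_3 ,$$
where the $v_i$ are continuous and $r$ is a polynomial in $x$ with coefficients continuous in $w$.

Let $W\subset\mathbb R^d$ be a cube containing the projection of $N$, and put $\delta=1/(4c)$. Choose polynomial maps $\tilde v_i$ within $\delta$ of $v_i$ on $W\times B$. Let $D_0$ exceed both $q$ and the degree in $x$ of $r+\sum g_i\tilde v_i$. For $D\ge D_0$, with $e_i$ the standard basis vectors, set
$$H=r+\sum_{i=1}^3 g_i\,\big(\tilde v_i+\delta x_i^{D-q}e_i\big).$$
Then $H(w,\cdot)=\delta\,T_{p_w}$, where $p_w\in\mathcal P_{3,D}$ depends continuously on $w$. By (3),
$$|H-G|\le\tfrac12|G|\qquad\text{on }N\cap(W\times B). \tag{4}$$

**Step 4: conclusion.** Let $(w,x)\in N$ with $x\in\Psi(p_w)$. If $x\in\partial B$, then (2) and (4) give $\langle H(w,x),0-x\rangle<0$, which is impossible for a solution. So $x$ is an interior point and $H(w,x)=0$. By (4), $G(w,x)=0$, and hence $w\in\Theta'$.

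Put $p(z)=p_{w(z)}$. Given $z$, choose $w^k\to w(z)$ with $w^k\notin\Theta'$ and $|w^k-w(z)|<\rho$. Every $x\in B$ within $\rho$ of some $u_j(z)$ has $(w^k,x)\in N$, so $x\notin\Psi(p_{w^k})$. The sequence $p^k=p_{w^k}$ is as required. ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $M=27L$, and put $\varepsilon=\rho/4$. Regard $\mathcal P_{3,D}$ as a subspace of $\mathcal P_{n,D}^m$, by adding zero components and taking all criteria equal. The coordinate projection $\pi:\mathbb R^n\to\mathbb R^3$ sends solutions of the enlarged problem to solutions of the original one. Let $\Lambda$ be a ball containing $p(Z)$ in its interior.

(a) Apply Lemma 2.6(ii) to the maps $\pi\circ s_j\circ p$, padded with constants. It gives $z$ with $\pi s_j(p(z))=u_j(z)$ for all $j\le L$. Along the sequence $p^k\to p(z)$ of Lemma 3.2,
$$\liminf_k\operatorname{dist}(s_j(p^k),\Psi(p^k))\ge\rho\qquad(j\le L).$$
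So the set described in (a) is nonempty. It is open because $\Psi$ has a compact graph.

(b) Suppose that $\Phi$ exists, and put $\Phi'(z)=\pi\Phi(p(z))$. Under either continuity assumption, some point of $\Phi(p(z))$ is a subsequential limit of points of $\Phi(p^k)$. Hence
$$\Phi'(z)\text{ contains a point at distance at least }3\varepsilon\text{ from all }u_j(z). \tag{5}$$

Let $\{c_\nu\}$ be a maximal subset of $B$ with mutual distances at least $\varepsilon$. Every point of $B$ is at distance less than $\varepsilon$ from some $c_\nu$. By comparison of volumes, it is at distance at most $\varepsilon$ from no more than $27$ of them.

If $\Phi$ is l.c., the sets $U_\nu=\{z:\operatorname{dist}(c_\nu,\Phi'(z))<\varepsilon\}$ are open and have order at most $M$. If $\Phi$ is u.c., the sets defined with $\le\varepsilon$ are closed and have order at most $M$. In that case let the $U_\nu$ be open neighborhoods of these sets with the same order.

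Remove from $U_\nu$ the closed set where $c_\nu$ equals some $u_j(z)$. By (5), the remaining sets still cover $Z$. Lemma 2.4 gives $M$ continuous maps $Z\to B$ such that, at each $z$, one of them differs from all the $u_j(z)$. This contradicts Lemma 2.6(ii). ∎

**Remark 3.3.** The failure in (a) occurs on an open set of coefficients. It therefore cannot be avoided by asking for accuracy only at almost every problem, or only at problems with distinct criteria.

Theorem 3.1 gives no rate of growth. If the number of variables may increase, the same argument can be made quantitative by means of the Adams map. That map was used for a related purpose in shape theory by Taylor [14].

**Theorem 3.4.** *There is a constant $c>0$ with the following property. For every $d\ge1$, some family of scalar variational inequalities on a cube, with a continuous operator, parameter set $[0,1]^d$ and finite solution sets, has branch number greater than $cd$. The dimension of the cube depends on $d$.*

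*Proof.* **Step 1: an obstacle with essential powers.** Write $KU$ for complex K-theory. By Adams [15, Theorem 1.7], for some $q,l\ge1$ the Moore space $E_0=S^{2q-1}\cup_3e^{2q}$ admits a map $E=\Sigma^{2l}E_0\to E_0$ that induces an isomorphism in $KU$.

Put $r=2q+1$ and $Q=[-1,1]^r$. Composing with the collapse onto the top cell gives $a:E\to S^{2q}\cong\partial Q$. This map is nonzero on reduced $KU^*(\,\cdot\,;\mathbb Z/3)$, while $H^{r-1}(E;\mathbb Z)=0$.

Let $Z$ be the cone on $E$, realized as a polyhedron in a cube $\Lambda_1\subset\mathbb R^{d_1}$. Let $u:Z\to Q$ be the cone on $a$. By the Künneth isomorphism in mod $3$ K-theory, the $L$-fold product of the map of pairs $u:(Z,E)\to(Q,\partial Q)$ is nonzero in that theory. Hence $u^L:Z^L\to Q^L$ is essential for every $L$.

**Step 2: an operator.** Choose an Eilenberg–MacLane complex of type $(\mathbb Z,r-1)$ whose $r$-skeleton is $\partial Q$. Since $H^{r-1}(E;\mathbb Z)=0$, the projection $\Lambda_1\times\partial Q\to\partial Q$ extends over $\operatorname{gph}u$ as a map into this complex. It then extends over a neighborhood $N$ of both sets in $\Lambda_1\times Q$. We may take $N$ to be a subcomplex of a linear triangulation.

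Cellular approximation gives a map $F$ from $N^{(r)}\cup(\Lambda_1\times\partial Q)$ to $\partial Q$, with $F(\lambda,x)=x$ for $x\in\partial Q$. Extend it, with values in $\partial Q$, over all simplices of dimension less than $r$.

Treat the remaining simplices $\sigma$ in order of increasing dimension. Choose an interior point $b_\sigma$ and set
$$F((1-t)b_\sigma+ty)=tF(y),\qquad y\in\partial\sigma,\ 0\le t\le1 .$$
The zero set of $F$ consists of the simplices spanned by the points $b_\sigma$ along chains of remaining simplices.

In such a chain, $\sigma$ has at most $\dim\sigma-r$ predecessors, while the projection of $\sigma$ to $\Lambda_1$ has dimension at least $\dim\sigma-r$. So the $b_\sigma$ can be chosen with affinely independent projections along every chain. Then each $F(\lambda,\cdot)$ has finitely many zeros, and these are the solutions of its variational inequality on $Q$.

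Inside $N$, the remaining simplices have dimensions between $r+1$ and $r+d_1$. So the zeros in $N$ project to a nowhere dense set $\Theta'\subset\Lambda_1$.

**Step 3: products.** On $Q^L$ take the operator $(F(\lambda_j,x_j))_{j\le L}$, with parameters in $\Lambda_1^L$. Given continuous $s_1,\dots,s_L$, let $s_{jj}$ be the $j$th block of $s_j$. Since $u^L$ is essential, some $z\in Z^L$ satisfies $s_{jj}(z)=u(z_j)$ for all $j$.

At parameters near $z$ with no block in $\Theta'$, every $s_j$ is at distance at least $\rho$ from the solution set, where $\rho>0$ depends only on $N$ and $u$. So the branch number exceeds $L$. Taking $L=\lfloor d/d_1\rfloor$ and adding unused parameters gives the result with $c=1/d_1$. For $d<d_1$ the claim is trivial. ∎

## 4. STABLE BRANCHES IN DIMENSION AT MOST TWO

**Theorem 4.1.** *For the problem (PSEP) with $n\le2$, assume that*

*(i) (A1)–(A3) hold;*

*(ii) for each $\lambda$, the solutions in $\Psi(\lambda)$ that are not lower stable form a totally disconnected set.*

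*Then the branch number is at most three.*

Assumption (ii) holds if all solution sets are finite, and also if $\Psi$ is l.c. It allows the continua of solutions that are typical of vector problems.

We need a lemma that reaches any open neighborhood of the graph of a fixed point correspondence. It uses joins, as in [5]. The idea of removing obstructions by iterating a self-map of degree zero comes from Conner and Floyd [16]; see also [17].

**Lemma 4.2.** *Let $\Delta$ be the standard $n$-simplex, $n\ge2$, and let $g:\Lambda\times\Delta\to\Delta$ be continuous. Let $W\subset\Lambda\times\Delta$ be an open set containing all $(\lambda,t)$ with $g(\lambda,t)=t$. Then there are continuous $s_0,\dots,s_n:\Lambda\to\Delta$ such that, for each $\lambda$, some $(\lambda,s_i(\lambda))$ lies in $W$.*

*Proof.* Write $W_\lambda$ for the fiber of $W$. For a compact space $S$, let $J(S)$ be the join of $n+1$ copies of $S$. A point of $J(S)$ has weights $t\in\Delta$ and an entry $x_i\in S$ in each position $i$ with $t_i>0$. A map into $J(S)$ is continuous exactly when its weights are continuous and each entry is continuous where it is defined.

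A *list* over a closed set $A\subset\Lambda$ is a continuous $\sigma:A\to J(\Delta)$ such that all entries of $\sigma(\lambda)$ lie in $W_\lambda$. It suffices to find a list over $\Lambda$. We then obtain $s_i$ by extending its $i$th entry from the closed set $\{t_i\ge1/(n+1)\}$.

A *rule* is a continuous map $R:\Lambda\times\Delta\to J(\Delta\sqcup\{\star\})$ such that each entry of $R(\lambda,t)$ either lies in $W_\lambda$, or equals $\star$ and occupies a position $i$ with $t_i>0$.

A rule acts on lists. If $\sigma$ has weights $t(\lambda)$ and entries $x_i(\lambda)$, take $R(\lambda,t(\lambda))$ and replace $\star$ in position $i$ by $x_i(\lambda)$. The result $R\sigma$ is again a list.

**Step 1: a rule that never has $\star$ in all positions.** Take a continuous $\varphi\ge0$, with compact support in $W$, that is positive at the fixed points. Put
$$\zeta_i=(t_i-g_i(\lambda,t))^+-\varphi(\lambda,t).$$
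At least one of the positive parts vanishes, and all of them vanish only at a fixed point. Hence $\zeta\ne0$, and the $\zeta_i$ are never all positive.

Give position $i$ the weight $|\zeta_i|/\sum_k|\zeta_k|$. Let its entry be $\star$ if $\zeta_i>0$, and the point $t$ if $\zeta_i<0$. This defines a rule $R$.

**Step 2: near each $\lambda_0$, the rule $R$ is homotopic through rules to a constant without $\star$.** Choose a compact polyhedron $S$ with $\operatorname{supp}\varphi(\lambda_0,\cdot)\subset S\subset W_{\lambda_0}$. It is nonempty by Brouwer's theorem.

For a small neighborhood $U$ of $\lambda_0$, we have $U\times S\subset W$. Moreover, $|t-g|+\varphi$ stays positive when $(g,\varphi)$ is deformed linearly to its value at $\lambda_0$. So over $U$ the rule is homotopic to $r=R(\lambda_0,\cdot)$.

For $I\subset\{0,\dots,n\}$, let $\Delta_I$ be the corresponding face. Let $Q_I\subset Q=J(S\sqcup\{\star\})$ consist of the points that have $\star$ only in positions from $I$. Each $Q_I$ is a join of $n+1$ nonempty polyhedra, so it is $(n-1)$-connected. Write $\hat\imath$ for the complement of $\{i\}$, and put $Q'=\bigcup_iQ_{\hat\imath}$. Then $r(\Delta_I)\subset Q_I$ and $r(\Delta)\subset Q'$.

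We need a homotopy $h$ from $r$ to a constant in $Q_\emptyset$, with $h(\Delta_I\times[0,1])\subset Q_I$ for all $I$. For proper faces, these cells have dimension at most $n$, so $h$ can be defined on them inductively. It is then defined on the sphere $\partial(\Delta\times[0,1])$, and it determines a class $o\in H_n(Q')$.

The map $\bigoplus_iH_n(Q_{\hat\imath})\to H_n(Q')$ is onto. Indeed, suppose that all intersections of finitely many subcomplexes are nonempty and have no reduced homology below degree $n$. By induction and the Mayer–Vietoris sequence, their union has the same property, and its $H_n$ is generated by that of the members.

Thus $o=\sum o_i$, where $o_i\in H_n(Q_{\hat\imath})\cong\pi_n(Q_{\hat\imath})$ by the Hurewicz theorem. Change $h$ in the interior of each $n$-cell $\Delta_{\hat\imath}\times[0,1]$ by $-o_i$. The new class vanishes in $H_n(Q)\cong\pi_n(Q)$, so $h$ extends to $\Delta\times[0,1]$.

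**Step 3: gluing.** Let $V\subset U$ be a compact neighborhood of $\lambda_0$. Run the homotopy of Step 2 up to time $\chi(\lambda)$, where $\chi:\Lambda\to[0,1]$ equals $1$ on $V$ and has support in $U$. This gives a rule $R'$ over all of $\Lambda$ that is constant, without $\star$, over $V$.

If $\sigma$ is a list over $A$, then $R'\sigma$ equals that constant on $A\cap V$. So it extends to a list over $A\cup V$. Finitely many such sets $V$ cover $\Lambda$, and we start from $A=\emptyset$. ∎

This lemma does not by itself give Theorem 4.1. A point close to $\operatorname{gph}\Psi$ may be far from the solution set at its own parameter. In the plane, the solutions that cause this can be removed by averaging the argument of a vector field.

*Proof of Theorem 4.1.* A problem on the line can be regarded as one on the first axis of the plane, so let $n=2$. Take $F$ from Lemma 2.3 and identify $\mathbb R^2$ with $\mathbb C$. Given $\varepsilon>0$, put
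$$A=\operatorname{cl}\{(\lambda,x)\in\Lambda\times\mathbb R^2:\operatorname{dist}(x,\Psi(\lambda))\ge\varepsilon\}.$$
We construct a continuous unit vector field on $A$.

Fix $(\lambda,x)\in A$, and let $Q$ be the closed disk with center $x$ and radius $\varepsilon/2$. There are parameters arbitrarily near $\lambda$ whose solution sets miss $Q$. This has two consequences.

- No point of $\Psi(\lambda)\cap Q$ is lower stable. By (ii), this compact set is totally disconnected, hence zero-dimensional. So $U=\operatorname{int}Q\setminus\Psi(\lambda)$ is connected and dense in $Q$ [12, Chapter IV].
- On $Q$, the map $F(\lambda,\cdot)$ is a uniform limit of maps without zeros. Its winding number along every loop in $U$ is therefore zero.

Hence $F(\lambda,\cdot)$ has a continuous argument $a:U\to\mathbb R$, unique up to a multiple of $2\pi$. Let $\theta$ be the unique zero of the strictly decreasing function
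$$\theta\mapsto\int_U|F(\lambda,y)|\,\big(\tfrac\varepsilon4-|y-x|\big)^+\arctan\big(a(y)-\theta\big)\,dy. \tag{6}$$
Then $v(\lambda,x)=e^{i\theta}$ does not depend on the choice of $a$.

To prove continuity, let $(\lambda_k,x_k)\to(\lambda,x)$ in $A$, with corresponding $U_k$ and $a_k$. Every compact subset of $U$ lies in $U_k$ for large $k$. Since $U$ is path connected, we can normalize the $a_k$ at one point so that $a_k\to a$ pointwise on $U$. The integrands in (6), extended by zero, then converge pointwise. They are uniformly bounded and supported in a fixed compact set. So the functions (6) converge pointwise, and their zeros converge.

Extend $v$ continuously to a map $\Lambda\times\mathbb R^2\to\mathbb R^2$. Since $F(\lambda,y)-y$ is bounded, for large $|x|$ we have $(\lambda,x)\in A$, and $a$ can be taken within $\pi/4$ of an argument of $x$. Hence $\langle v(\lambda,x),x\rangle>0$ on the boundary of a large triangle $\Delta$ centered at $0$.

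Let $g(\lambda,x)$ be the projection of $x-v(\lambda,x)$ onto $\Delta$. Its fixed points are interior, so they are zeros of $v$ and lie outside $A$. Lemma 4.2, with $W=(\Lambda\times\Delta)\setminus A$, gives three maps that track $\Psi$ within $\varepsilon$. ∎

**Corollary 4.3.** *For the problem (PVI), fix $n,m\ge1$. The branch numbers, taken over all degrees $D$ and all compact $\Lambda\subset\mathcal P_{n,D}^m$, are bounded if and only if $n\le2$. In that case they are at most three.*

*Proof.* For $n\le2$, apply Theorem 4.1 to the first criterion, whose solution sets are finite and contained in $\Psi(\lambda)$. For $n\ge3$, apply Theorem 3.1. ∎

**Example 4.4.** The number three in Theorem 4.1 cannot be lowered. Let $\Lambda=S^1\times S^1\subset\mathbb C^2$, $c_2=-3$ and $c_3=3$. For $k=2,3$ put
$$R_k(\lambda)=\{c_k+\alpha+\beta/4:\alpha^k=\lambda_1,\ \beta^k=\lambda_2\},$$
and define
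$$F(\lambda,x)=\prod_{a\in R_3(\lambda)}(x-a)\prod_{b\in R_2(\lambda)}\overline{(x-b)}^{\,2},\qquad x\in\mathbb C .$$
At infinity, $F\sim x|x|^{16}$. So the variational inequality for $F$ on a large disk has exactly the thirteen solutions $R_2\cup R_3$. They are more than $0.4$ apart.

Suppose that two maps track them within $0.1$. Then $\Lambda$ is covered by two open sets, on each of which the solution nearest to one of the maps is continuous. Along any loop in either set, $\lambda_1$ and $\lambda_2$ both have continuous square roots or both have continuous cube roots. So the class of the loop in $H_1(\Lambda)=\mathbb Z^2$ is divisible by $2$ or by $3$.

An open subset of the torus that carries a nonzero class contains a simple closed curve with a nonzero class, and such a class is primitive. Thus $H^1(\Lambda)$ restricts to zero on both sets. This is impossible, because the cup product on $H^1(\Lambda)$ is nonzero.

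**Remark 4.5.** Theorem 4.2 of [3] assumes that $f(\cdot,y,\lambda)$ is strictly $(Y\setminus-\operatorname{int}C)$-quasiconcave. The midpoint $x$ of two distinct solutions then satisfies $f(x,x,\lambda)\notin-C$. So that hypothesis forces uniqueness whenever $f$ vanishes on the diagonal. Theorem 4.1 has no such restriction, although its conclusion concerns branches and not the whole solution map.

**Remark 4.6.** Lemma 4.2 applies to (PVI) in every dimension $n\ge2$. It gives $n+1$ continuous maps of which one always makes the residual $|x-P_\lambda(x-T_{p_1}(x))|$ less than a prescribed tolerance. The obstruction in Theorem 3.1 is therefore specific to the distance from exact solutions.

**Remark 4.7.** For one real polynomial of odd degree $D$, reference [7] states a lower bound of order $\log_2D$ for the corresponding number over the whole coefficient space. This is not compatible with Theorem 4.1, which gives three on compact sets, and hence six on the whole space by using alternate spherical shells. We have not located the source of this discrepancy. Nothing from [7] is used here, and Section 3 does not depend on Theorem 4.1.

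**Remark 4.8.** The Minty problem of [3] asks for $x\in K(\lambda)$ with $f(y,x,\lambda)\notin\operatorname{int}C$ for all $y\in K(\lambda)$. This is (PSEP) for the objective $(x,y)\mapsto-f(y,x,\lambda)$. Our results transfer to it when the hypotheses and examples are transposed in this way. We make no claim about Minty problems whose convexity is in the other variable.

## 5. CONCLUSION

For the polynomial vector variational inequalities (PVI), a bounded number of continuous branches can stay near the solution set exactly when there are at most two decision variables. From three variables on, finiteness of the solution sets gives no bound, and upper or lower continuous maps with boundedly many values fail too. With $d$ parameters, finite solution sets and an unrestricted number of variables, the worst-case branch number lies between $cd$ and $d+1$. Its rate of growth in a fixed dimension $n\ge3$, in terms of the degree or the number of parameters, remains open.
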